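\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathrm{BR}}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\theenumi}{\roman{enumi}}

\title{\LARGE\bf A Short Proof of Neuromorphic Best Response\\ Near Onset, Under a Utility-Gap Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the result of Sinhmar, Srivastava and Leonard that neuromorphic decision dynamics on a ring of $K$ actions select a geometry-aware best response near a supercritical onset. Two inner products and the triple-angle formula replace the Lyapunov--Schmidt reduction and the phase analysis. The original statement is false if read literally, so we make its smallness hypothesis explicit: for distance $\mu$ from onset and evidence $b$, the quantity $|\mu|^{5/2}+\|b\|^{5/3}$ must be small relative to the utility gap. If $\mu^3$ is also small relative to the squared norm of the utility, every initial condition leads to a best response. Without this second condition, almost every solution converges exponentially to a unique stable equilibrium that selects a best response, unless the dominant wave number is $K/4$. Examples show that none of these restrictions can be dropped. Under the same conditions, strict asynchronous updates reach a Nash equilibrium of the coverage game.
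\end{abstract}

\section{Introduction}

An agent that chooses a heading or a sensing sector faces options that are related to each other: evidence for one option also supports its neighbors. Sinhmar, Srivastava and Leonard~\cite{ssl} encode such relations in a circulant matrix and take utility to be the projection of the evidence onto its dominant eigenspace. Their main result \cite[Sec.~III-E and Prop.~3]{ssl} says that Nonlinear Opinion Dynamics (NOD)~\cite{nod}, driven by raw evidence near a supercritical bifurcation, settle on an action of maximal utility. Agents who use these dynamics therefore reach a Nash equilibrium of a coverage game.

The argument in~\cite{ssl} is the only one we know. It constructs a Lyapunov--Schmidt reduction, expands it to third order, passes to polar coordinates, follows the harmonics of the evidence through the expansion, and studies a truncated phase equation. The discarded terms are not compared with the utility differences that decide the action, and convergence of the full system is inferred from the truncated equilibrium equations.

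We avoid the reduction altogether. Since the selected action depends only on how the coordinates of the state are ordered, the equilibria need not be computed. We show directly that, apart from one resonant case, every equilibrium $z$ satisfies
\[
\text{utility}=\nu z+\text{small error}
\]
for a scalar $\nu$. If $\nu>0$, then $z$ selects a best response and is stable. If $\nu<0$, it is unstable.

The proof draws on three bodies of work. First, our energy function is that of Cohen--Grossberg and Hopfield~\cite{cg,hopfield}, in the firing-rate form used in~\cite{betteti}. Second, sorting critical points by a scalar multiplier is a familiar idea for trust-region and cubic-regularized problems~\cite{more,carmon}. Third, the response of ring models to weak input is studied in~\cite{benyishai,veltz,amorim}, and the breakup of a ring attractor into isolated stable states in~\cite{sagodi}. The latter effect is behind two of our examples. Our \textbf{contributions} are the following.
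\begin{enumerate}
\item Under an explicit smallness condition (Assumption~\ref{as:small}), we give a short proof that every initial condition leads to a best response when the evidence dominates the distance from onset (Proposition~\ref{pr:all}).
\item Under Assumption~\ref{as:small}, with no dominance requirement but excluding the resonant case, we prove exponential convergence from almost every initial condition to a unique stable decision (Proposition~\ref{pr:ae}).
\item In both regimes we deduce convergence to a Nash equilibrium of the coverage game (Proposition~\ref{pr:game}).
\item We show by example that \cite[Prop.~3]{ssl} fails if any of these restrictions is removed.
\end{enumerate}
Section~\ref{sec:form} fixes the model, and Section~\ref{sec:an} contains the proof. Section~\ref{sec:game} treats the game and the examples. Section~\ref{sec:con} concludes.

\section{Problem Formulation}
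\label{sec:form}

\subsection{Problem Setup}

Actions are indexed by $j=0,\dots,K-1$ modulo $K$, with angles $\theta_j=2\pi j/K$. The action-coupling matrix $A$ is real, symmetric and circulant. Norms are Euclidean, and powers and scalar functions act entrywise on vectors. Our first assumption is that of~\cite{ssl}.

\begin{assumption}[Dominant mode]
\label{as:mode}
The largest eigenvalue $\lambda_\star$ of $A$ is positive. Its eigenspace $E_c$ is spanned by $[\cos k_\star\theta_j]_j$ and $[\sin k_\star\theta_j]_j$, for an integer $0<k_\star<K/2$.
\end{assumption}

Let $P$ be the orthogonal projection onto $E_c$. Evidence $b\in\R^K$ gives the utility vector and the set of best responses
\[
p=Pb,\qquad \BR=\arg\max_j p_j .
\]
If $p=0$, every action is a best response. Otherwise $p$ is not constant, since its entries sum to zero, and the \emph{utility gap}
\[
\Delta=\max_j p_j-\max_{k\notin\BR}p_k
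\]
satisfies $0<\Delta\le2\|p\|$. Ties within $\BR$ are allowed.

\subsection{Neuromorphic Decision Dynamics}

The model of~\cite{ssl} is $\tau_z\dot z=-d_zz+S(\alpha Az+b)$, with $\tau_z,d_z,\alpha>0$ and $b$ frozen on the decision time scale. Rescaling state and time gives
\begin{equation}
\label{eq:nod}
\dot z=-z+S(Mz+b),\qquad M=(1+\mu)A/\lambda_\star,
\end{equation}
where $\mu=\alpha\lambda_\star/d_z-1$ vanishes at onset. A state $z$ \emph{selects} the actions in $\arg\max_jz_j$.

The function $S$ is odd and $\mathcal C^5$, with $S'(0)=1$ and $S'''(0)<0$. The last inequality is the supercriticality condition $\Gamma<0$ of~\cite{ssl}. It is also sigmoidal, by which we mean that $S$ is bounded, $S'>0$, and $|S(s)|<|s|$ for $s\ne0$. These three properties hold automatically near $0$. For solutions that stay near the origin, as assumed in~\cite{ssl}, they can therefore be arranged by altering $S$ elsewhere.

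\begin{assumption}[Near-bifurcation regime]
\label{as:small}
We have $p\neq0$ and
\begin{equation}
\label{eq:small}
\eps^5\le\eta\Delta,\qquad\text{where }\ \eps:=|\mu|^{1/2}+\|b\|^{1/3}.
\end{equation}
\end{assumption}

Throughout, $\eta>0$ is a sufficiently small constant depending only on $S$ and $A$. The constants in $\cO(\cdot)$ depend only on $S$ and $A$, and not on $\eta$.

Assumption~\ref{as:small} quantifies the conditions ``sufficiently small'' and ``$\gg$'' in \cite[Assumption~2 and (7)]{ssl}. At an equilibrium, the remainder neglected in \cite[Lemma~1]{ssl} is $\cO(\eps^5)$, and we ask that it be smaller than the gap to be resolved. Evidence of any shape is covered. If $b=\sigma\beta$ with $P\beta\neq0$, then~\eqref{eq:small} holds for all small $\sigma>0$ and all $|\mu|$ up to a small multiple of $\sigma^{2/5}$.

Since $\Delta\le2\|p\|\le2\eps^3$, condition~\eqref{eq:small} gives $\eps^2\le2\eta$. In particular $\mu$ is small, so there is $\gamma>0$, depending only on $A$, such that
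\begin{equation}
\label{eq:gap}
w^\top(I-M)w\ge\gamma\|w\|^2\qquad(w\perp E_c).
\end{equation}
On $E_c$, the matrix $I-M$ acts as multiplication by $-\mu$.

\section{Analysis of the Decision Dynamics}
\label{sec:an}

Assumptions~\ref{as:mode} and~\ref{as:small} are in force in this section.

\subsection{Reduction to Equilibria}

On the bounded open interval $J=S(\R)$, write $S^{-1}(s)=s+h(s)$. Then $h$ is odd and $\mathcal C^5$, and
\[
h(s)=cs^3+\cO(|s|^5)\ \text{ near }0,\qquad c=-S'''(0)/6>0 .
\]
The ratio $h(s)/s^3$ is continuous and positive on $J$ and tends to infinity at its endpoints. Hence $sh(s)\ge c_0s^4$ on $J$ for some $c_0>0$. The equilibria of~\eqref{eq:nod} are the zeros in $J^K$ of
\begin{equation}
\label{eq:G}
G(z)=(I-M)z+h(z)-b .
\end{equation}

\begin{lemma}[Approach to equilibria]
\label{lem:energy}
Every solution of~\eqref{eq:nod} is bounded for $t\ge0$, and all its limit points are equilibria.
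\end{lemma}

\begin{proof}
Since $S$ is bounded, so are $z$ and $u=Mz+b$. Thus $S(u)$ stays in a compact cube in $J^K$, and $z$ approaches that cube. As $M$ is symmetric, $G=\nabla\mathcal E$ for a function $\mathcal E$ on $J^K$. Because $S$ is strictly increasing,
\[
\dot{\mathcal E}=\big(S^{-1}(z)-u\big)^\top\big(S(u)-z\big)\le0,
\]
with equality only at equilibria. By LaSalle's principle, $\dot{\mathcal E}=0$ at every limit point.
\end{proof}

\subsection{Equilibrium Balance}

A vector $v\in E_c$ has entries $r\cos(k_\star\theta_j-\theta)$, with $\|v\|^2=Kr^2/2$. Apply the formula $4\cos^3s=3\cos s+\cos3s$. The third harmonic is orthogonal to $E_c$ unless $3k_\star\equiv\pm k_\star \pmod K$. This happens only in the \emph{resonant} case $K=4k_\star$, where that harmonic lies in $E_c$. With $\kappa=3c/(2K)$, we get
\begin{equation}
\label{eq:cubic}
cP(v^3)=\begin{cases}\kappa\|v\|^2v,&K\ne4k_\star,\\ cv^3,&K=4k_\star.\end{cases}
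\end{equation}
For any state $z$, put
\[
v=Pz,\qquad w=z-v,\qquad \nu=\kappa\|v\|^2-\mu .
\]

\begin{lemma}[Utility at an equilibrium]
\label{lem:bal}
Every equilibrium satisfies $\|v\|=\cO(\eps)$, $\|w\|=\cO(\eps^3)$, and
\begin{align}
p&=\nu z+\cO(\eps^5)&&\text{if }K\ne4k_\star,\label{eq:bal}\\
p&=cz^3-\mu z+\cO(\eps^5)&&\text{if }K=4k_\star.\label{eq:res}
\end{align}
\end{lemma}

\begin{proof}
From $z^\top G(z)=0$ and~\eqref{eq:gap},
\[
\frac{c_0}{K}\|z\|^4\le z^\top h(z)\le\eps^2\|z\|^2+\eps^3\|z\|,
\]
so $\|z\|=\cO(\eps)$. From $w^\top G(z)=0$ and~\eqref{eq:gap},
\[
\gamma\|w\|\le\|b\|+\|h(z)\|=\cO(\eps^3).
\]
It follows that $z^3-v^3$, $h(z)-cv^3$, $\mu w$ and $\nu w$ are all $\cO(\eps^5)$. Now $PG(z)=0$ reads $p=cP(v^3)-\mu v+\cO(\eps^5)$, and~\eqref{eq:cubic} gives both formulas.
\end{proof}

\subsection{Realization of Best Response}

Every state in the open set
\[
\mathcal B=\{z:\ z_j>z_k\ \text{ for all }j\in\BR,\ k\notin\BR\}
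\]
selects only best responses. If $K\neq4k_\star$, then~\eqref{eq:bal} and~\eqref{eq:small} give, at every equilibrium and for all such $j,k$,
\begin{equation}
\label{eq:order}
\nu(z_j-z_k)\ge\Delta-\cO(\eps^5)>0 .
\end{equation}
So either $\nu>0$ and $z\in\mathcal B$, or $\nu<0$ and $z$ selects no best response.

\begin{proposition}[Every initial condition]
\label{pr:all}
Let Assumptions~\ref{as:mode} and~\ref{as:small} hold, and suppose that
\begin{equation}
\label{eq:strong}
\mu^3\le\eta\|p\|^2 .
\end{equation}
Then all equilibria lie in $\mathcal B$. Every solution of~\eqref{eq:nod} approaches the set of equilibria and, after a finite time, selects only best responses.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:energy}, it suffices to prove the first claim.

Let $K\ne4k_\star$. If $\nu<0$, then $\kappa\|v\|^2<\mu$ and $|\nu|\le\mu$. By~\eqref{eq:bal},
\[
\|p\|\le\mu^{3/2}/\sqrt\kappa+\cO(\eps^5)=\cO(\sqrt\eta)\|p\|,
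\]
which is impossible. Hence $\nu>0$ and $z\in\mathcal B$.

Let $K=4k_\star$, $j\in\BR$ and $k\notin\BR$. Put $f(s)=cs^3-\mu s$ and $s_0=\sqrt{\max(\mu,0)/c}$. On $(-\infty,s_0]$ we have $f\le cs_0^3=\cO(\sqrt\eta)\|p\|$. On the other hand $p_j\ge\|p\|/\sqrt K$, because $p_{l+2}=-p_l$ for all $l$. So~\eqref{eq:res} forces $z_j>s_0$. It also gives $f(z_j)>f(z_k)$. Since $f$ increases on $[s_0,\infty)$, we conclude that $z_j>z_k$.
\end{proof}

\subsection{Stable Commitment and Weak Evidence}

Proposition~\ref{pr:all} is the best-response conclusion of \cite[Prop.~3]{ssl}. When~\eqref{eq:strong} fails, equilibria with $\nu<0$ can occur, and each is a nonzero initial condition that violates that conclusion. We now show that they attract only a null set. The same computation gives uniqueness and exponential convergence.

We use one standard consequence of the center-stable manifold theorem \cite[Thm.~III.7]{shub}, \cite[Thm.~2]{lee}. For a $\mathcal C^1$ diffeomorphism of $\R^K$, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a Lebesgue null set.

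\begin{proposition}[Almost every initial condition]
\label{pr:ae}
Let Assumptions~\ref{as:mode} and~\ref{as:small} hold, with $K\ne4k_\star$. Then~\eqref{eq:nod} has exactly one stable equilibrium $z^\star$. It lies in $\mathcal B$ and satisfies~\eqref{eq:bal} with $\nu>0$. Almost every solution converges to $z^\star$ exponentially. Every solution does so if no equilibrium has $\nu<0$, and in particular under~\eqref{eq:strong}.
\end{proposition}

\begin{proof}
At an equilibrium, \eqref{eq:bal} and~\eqref{eq:small} give $|\nu|\|z\|\ge\eps^5/(4\eta)$. Hence
\begin{equation}
\label{eq:nu}
\eps^4=\cO(\eta)|\nu| .
\end{equation}
Let $H=I-M+\diag h'(z)$ be the derivative of $G$. The bounds on $v$ and $w$ in Lemma~\ref{lem:bal} define a convex set, on which $h'(z)=3cv^2+\cO(\eps^4)$. Write $x=\xi+\zeta$ with $\xi\in E_c$ and $\zeta\perp E_c$. Differentiating~\eqref{eq:cubic} gives $3c\sum_jv_j^2\xi_j^2=\kappa\|v\|^2\|\xi\|^2+2\kappa(v^\top\xi)^2$. So on this set,
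\begin{align}
x^\top Hx={}&\nu\|\xi\|^2+2\kappa(v^\top\xi)^2+\zeta^\top(I-M)\zeta\notag\\
&+\cO\big(\eps^4\|\xi\|^2+\eps^2\|\xi\|\|\zeta\|+\eps^2\|\zeta\|^2\big)\label{eq:H}\\
\ge{}&\nu\|\xi\|^2+2\kappa(v^\top\xi)^2\notag\\
&+\tfrac\gamma2\|\zeta\|^2-\cO(\eps^4)\|\xi\|^2 .\label{eq:Hlow}
\end{align}

\emph{Stability.} At an equilibrium, the Jacobian of~\eqref{eq:nod} is $-DH$, where $D=\diag S'(Mz+b)$ is positive definite. It is similar to $-D^{1/2}HD^{1/2}$. If $\nu>0$, then $H$ is positive definite by~\eqref{eq:nu} and~\eqref{eq:Hlow}, so the equilibrium is exponentially stable. If $\nu<0$, take a nonzero $x\in E_c$ orthogonal to $v$. Then $x^\top Hx<0$ by~\eqref{eq:nu} and~\eqref{eq:H}, so the Jacobian has a positive eigenvalue.

\emph{Uniqueness.} Let $z,z'$ be equilibria with $\nu,\nu'>0$. Take $x=z-z'$ and average~\eqref{eq:Hlow} over the segment between them. The left side becomes $x^\top(G(z)-G(z'))=0$. The first two terms on the right become
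\[
\xi^\top(\nu v-\nu'v')=\frac{\nu+\nu'}{2}\|\xi\|^2+\frac{(\nu-\nu')^2}{2\kappa}.
\]
By~\eqref{eq:nu}, this forces $x=0$.

\emph{Isolation.} Stable equilibria are isolated because $H$ is invertible there. Suppose that equilibria $z+d_n$, with $d_n\ne0$, tend to an equilibrium $z$ with $\nu<0$. We may assume $d_n/\|d_n\|\to x$. The expansion
\[
0=Hd_n+\tfrac12\diag(h''(z))\,d_n^2+o(\|d_n\|^2)
\]
gives $Hx=0$ and then, after pairing with $x$, $\sum_jh''(z_j)x_j^3=0$. From $\zeta^\top Hx=0$ and~\eqref{eq:gap} we get $\|\zeta\|=\cO(\eps^2)$. Then~\eqref{eq:H} gives $2\kappa(v^\top\xi)^2=|\nu|+\cO(\eps^4)$, so $|v^\top\xi|\ge\eps^2$ by~\eqref{eq:nu}. But $h''(z)=6cv+\cO(\eps^3)$, and~\eqref{eq:cubic} applied to $\xi$ yields the contradiction
\[
\sum_jh''(z_j)x_j^3=6\kappa\|\xi\|^2\,v^\top\xi+\cO(\eps^3)\ne0 .
\]

\emph{Convergence.} The limit set of a bounded solution is connected. By Lemma~\ref{lem:energy} and isolation, every solution therefore converges to an equilibrium. By the cited theorem, applied to the time-one map, the limit has $\nu<0$ only for a null set of initial conditions. All other solutions converge to an equilibrium with $\nu>0$. Such an equilibrium thus exists, and it lies in $\mathcal B$ by~\eqref{eq:order}.
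\end{proof}

\begin{remark}
By~\eqref{eq:nu}--\eqref{eq:Hlow} and $D=I+\cO(\eps^2)$, the slowest linear decay rate at $z^\star$ is $(1+\cO(\eta))\nu$, and $\nu=(1+\cO(\eta))\|p\|/\|z^\star\|$. For $\|p\|\ll\mu^{3/2}$ this is far below the rate $\min(1,2|\mu|)$ mentioned in the text of \cite[Sec.~IV]{ssl}, which accounts only for the amplitude.
\end{remark}

\section{Application to the Coverage Game}
\label{sec:game}

Fix an event density $V\in\R^K$ and a congestion weight $\rho>0$. At the action profile $a=(a_1,\dots,a_N)$, agent $i$ receives
\[
b_i=\sigma\Big(V-\rho\sum_{l\ne i}e_{a_l}\Big),
\]
where $e_k$ is the $k$th coordinate vector. The game in~\cite{ssl} has $\sigma=1$. The gain $\sigma>0$ does not change best responses, and it provides a way to make the evidence small. A profile is a \emph{projected Nash equilibrium} if every $a_i$ is a best response to $b_i$.

Agents update one at a time, each infinitely often. An updating agent runs~\eqref{eq:nod} and takes as its candidate an action that is selected at arbitrarily large times. Updates are strict, as in~\cite{ssl}: the agent moves to the candidate if and only if this raises its utility.

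\begin{proposition}[Convergence to a Nash equilibrium]
\label{pr:game}
Let Assumption~\ref{as:mode} hold, and let each of the finitely many evidence vectors with $Pb_i\neq0$ satisfy Assumption~\ref{as:small}. Suppose that either
\begin{enumerate}
\item these vectors also satisfy~\eqref{eq:strong}, and the initial states are arbitrary; or
\item $K\ne4k_\star$, and the initial states avoid the null sets of Proposition~\ref{pr:ae}.
\end{enumerate}
Then every candidate is a best response, and the profile reaches a projected Nash equilibrium after finitely many updates.
\end{proposition}

\begin{proof}
The first claim is trivial if $Pb_i=0$, and otherwise follows from Proposition~\ref{pr:all} or~\ref{pr:ae}. For the second we use the potential argument of~\cite{monderer}, writing the potential of~\cite{ssl}, up to a constant, as a square. With $q=Pb_i/\sigma$ and $\|Pe_k\|^2=2/K$,
\begin{align*}
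W(a)&:=-\frac1{2\rho}\Big\|P\Big(V-\rho\sum_le_{a_l}\Big)\Big\|^2\\
&=q_{a_i}-\frac{\|q\|^2}{2\rho}-\frac\rho K .
\end{align*}
Since $q$ does not depend on $a_i$, every move raises $W$. There are finitely many profiles, so the moves stop. Each agent then declines a best response at its next update, so it is already playing one.
\end{proof}

For any $V$, $\rho$ and $N$, the hypotheses of case~i) hold for all small $\sigma$ and all $|\mu|$ up to a small multiple of $\sigma^{2/3}$. Case~ii) allows $|\mu|$ up to a small multiple of $\sigma^{2/5}$.

\subsection{Examples: The Restrictions Are Needed}

Take $S=\tanh$, $k_\star=1$ and $A=P$. For any $u$, the state $z=\tanh u$ is an equilibrium for the evidence
\[
b=u-(1+\mu)P\tanh u .
\]
Its Jacobian is $-I+DM$. If $0\le\mu<\min_j\sinh^2u_j$, then $\|DM\|<1$, so $z$ is a sink and attracts an open set. Below, $s>0$ tends to $0$. In each example $p\ne0$ and $\mu,b,z\to0$, so the hypotheses of \cite[Prop.~3]{ssl} hold as written.

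\emph{1) Condition~\eqref{eq:strong}.} Let $K=3$, $y=(2,-1,-1)$ and $u=sy$. Then $z$ selects action $0$, and
\begin{align*}
P\tanh u&=\tfrac13(\tanh2s+\tanh s)\,y\\
&=\big(s-s^3+\tfrac{22}{15}s^5+\cO(s^7)\big)y .
\end{align*}
For $\mu=2s^2$ we get $b=p=(-s^3+\cO(s^5))y$. Assumption~\ref{as:small} holds and $\mu^3/\|p\|^2\to4/3$. The nonzero initial condition $z$ selects the worst action forever.

\emph{2) The term $|\mu|^{1/2}$ in~\eqref{eq:small}.} Keep the same $u$ and take $\mu=s^2$. Now $b=p=(-\tfrac7{15}s^5+\cO(s^7))y$ and $\eps^5/\Delta\to5/7$. Here $z$ is a sink, so an open set of initial conditions leads to the worst action.

\emph{3) The term $\|b\|^{1/3}$ in~\eqref{eq:small}.} Let $K=4$, $\mu=0$ and $u=(s+s^3,\,s,\,-s+3s^3,\,-s)$. Then $\|b\|=\cO(s^3)$ and $p=P(u-\tanh u)$, so $p_0,p_1>0$ and $p_1-p_0=s^5+\cO(s^7)$. Thus $\BR=\{1\}$ and $\eps^5/\Delta$ stays bounded, but the sink $z$ selects action $0$.

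\emph{4) Resonance.} Let $K=4$, $y=(1,1,-1,-1)$, $u=sy$ and $\mu=s^2$. Then $b=p=(-\tfrac23s^3+\cO(s^5))y$, and Assumption~\ref{as:small} holds. The sink $z$ selects $\{0,1\}$, while $\BR=\{2,3\}$. So Proposition~\ref{pr:ae} does not extend to $K=4k_\star$.

As conditions covering all $S$ and $A$, both~\eqref{eq:small} and~\eqref{eq:strong} are therefore of the right order. Particular choices of $S$ and $A$ may allow weaker ones.

\section{Conclusion}
\label{sec:con}

Near a supercritical onset, and with a utility gap satisfying~\eqref{eq:small}, the realization of best response follows from an a priori bound on equilibria and the triple-angle formula. Outside resonance, each equilibrium is nearly a multiple of the utility vector, and the sign of the multiple decides both its stability and whether it selects a best response. We have not treated the hysteresis result of~\cite{ssl}, which concerns a different model with state-dependent gain.

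\begin{thebibliography}{99}

\bibitem{ssl} H.~Sinhmar, V.~Srivastava, and N.~E. Leonard, ``Neuromorphic realization of best response in finite-action games,'' arXiv:2604.03222, 2026.

\bibitem{nod} A.~Bizyaeva, A.~Franci, and N.~E. Leonard, ``Nonlinear opinion dynamics with tunable sensitivity,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.

\bibitem{cg} M.~A. Cohen and S.~Grossberg, ``Absolute stability of global pattern formation and parallel memory storage by competitive neural networks,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol.~13, 1983.

\bibitem{hopfield} J.~J. Hopfield, ``Neurons with graded response have collective computational properties like those of two-state neurons,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~81, 1984.

\bibitem{betteti} S.~Betteti, G.~Baggio, F.~Bullo, and S.~Zampieri, ``Firing rate models as associative memory: Excitatory-inhibitory balance for robust retrieval,'' arXiv:2411.07388, 2024.

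\bibitem{more} J.~J. Mor\'e and D.~C. Sorensen, ``Computing a trust region step,'' \emph{SIAM J. Sci. Stat. Comput.}, vol.~4, 1983.

\bibitem{carmon} Y.~Carmon and J.~C. Duchi, ``Gradient descent finds the cubic-regularized non-convex Newton step,'' arXiv:1612.00547, 2016.

\bibitem{benyishai} R.~Ben-Yishai, R.~Lev Bar-Or, and H.~Sompolinsky, ``Theory of orientation tuning in visual cortex,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~92, 1995.

\bibitem{veltz} R.~Veltz and O.~Faugeras, ``Illusions in the ring model of visual orientation selectivity,'' arXiv:1007.2493, 2010.

\bibitem{amorim} G.~Amorim, A.~Bizyaeva, A.~Franci, and N.~E. Leonard, ``Spatially-invariant opinion dynamics on the circle,'' arXiv:2409.12420, 2024.

\bibitem{sagodi} \'A.~S\'agodi \emph{et al.}, ``Back to the continuous attractor,'' arXiv:2408.00109, 2024.

\bibitem{shub} M.~Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.

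\bibitem{lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Math. Program.}, vol.~176, 2019. Numbering as in arXiv:1710.07406.

\bibitem{monderer} D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol.~14, 1996.

\end{thebibliography}

\end{document}
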